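# The Price of Passivity in Environment-Assisted Quantum Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** A passive helper assists communication through a finite-dimensional unitary interaction by choosing the initial state of the environment. We ask how much rate is lost compared with a receiver who operates the environment input himself, adaptively, and talks freely with the sender. If the discarded output is one qubit, the loss is at most a universal constant factor, whatever the other dimensions. The constant is obtained by compactness and is not explicit. If the sender's input is also a qubit, both capacities equal, up to universal factors, the product of the distances of the interaction from the swaps and from the controlled swap-like unitaries. This determines the order of the assisted capacity of every two-qubit gate. For a partial swap it is the order of the transmissivity, however small. In contrast, when the discarded system may grow, the ratio of the two capacities is unbounded.

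## I. Introduction

Classical feedback can change the value of a quantum channel completely. An amplitude damping channel of transmissivity $0<\lambda\le 1/2$ has no quantum capacity, yet two-way classical communication lets its users distill entanglement from it.

Karumanchi, Mancini, Winter and Yang [10] proposed a more modest kind of help. The channel is a unitary $U:A\otimes E\to B\otimes F$, where Alice controls $A$, Bob receives $B$, and $F$ is lost. A helper, Helen, prepares the systems $E$ and then withdraws. The resulting capacity $Q_H$ has a regularized formula. For two-qubit gates, [10] evaluated the capacity with a product helper and showed, by two-copy calculations, that an entangled helper can do better. The sequel [11] proved $Q_H=0$ for a class of controlled unitaries. Both papers record the conjecture that $Q_H(\sqrt{\mathrm{SWAP}})=0$.

Much of the later work concerns bosonic modes [18]. Lami *et al.* [13] showed that suitable environment states give a positive rate through a beam splitter of any nonzero transmissivity. Wang and Jiang [23] obtained perfect transmission with ideal grid states [7], and Voss *et al.* [22] studied cat and comb states. These schemes use more and more energy as the transmissivity falls, a resource that a qubit lacks. To our knowledge, the order of magnitude of $Q_H$ has not been determined even for the partial swaps of two qubits.

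Here we ask a question that does not seem to have been raised: *what does it cost that the helper is passive?* We compare $Q_H$ with the capacity obtained when Helen joins Bob's laboratory and all classical communication is free. We prove that the two differ by at most a universal factor when $|F|=2$, and that no factor works for all $|F|$.

Section II defines the capacities, states the main theorem and proves the upper bounds. Section III constructs the codes and completes the proof. Section IV treats two-qubit gates, and Section V gives the separation for large $F$. Section VI lists open questions. Two appendices select the helper's states for interactions of nearly vanishing capacity.

## II. Passive and Adaptive Capacities

All spaces are finite dimensional, logarithms are binary, and $H_2$ is the binary entropy. For operators, $\|\cdot\|$ is the operator norm. We write $f\asymp g$ if each is at most a universal constant times the other. Tensor factors are reordered freely. For a unitary $U:A\otimes E\to B\otimes F$ and a state $\eta$ on $E$, let
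$$\mathcal N(\rho^{AE})=\operatorname{Tr}_F U\rho U^\dagger,\qquad \Lambda_\eta(\rho^A)=\operatorname{Tr}_B U(\rho\otimes\eta)U^\dagger .$$

Following [10], $Q_H(U)$ is the quantum capacity from Alice to Bob when Helen may prepare any state on $E^n$. In $Q_{EH}(U)$ she may prepare a state on $E^nH$, with $H$ held by Bob. We use two results of [10, Secs. II and V]. Each capacity is the regularized coherent information, maximized over Alice's input and Helen's pure state. Also, in fixed dimensions $Q_H$ is continuous in $U$.

**Definition 1.** In an *adaptive protocol*, Alice and Bob start without entanglement and use $U$ in sequence. In each use Alice supplies $A$, Bob supplies $E$ and receives $B$, and $F$ is lost. Local operations and two-way classical communication (LOCC) are free throughout. The supremum of the rates at which they can generate ebits with fidelity tending to one is $Q_\leftrightarrow(U)$.

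Let $T_A$ be transposition on $A$ alone, and put
$$\Theta(U)=\log\|\mathcal N\circ T_A\|_\diamond .$$
The next statement is the transposition bound of Holevo and Werner [9], in the adaptive form familiar from [17], [8].

**Proposition 2.** *For every $U$,*
$$Q_H(U)\le Q_{EH}(U)\le Q_\leftrightarrow(U)\le\Theta(U)\le\log|A|.$$

*Proof.* The first inequality is immediate, and the second holds because Bob can prepare Helen's state. For the third, suppose Alice holds $A'A$ and Bob holds $EB'$ in a state $\rho$. Then
$$T_{A'}\mathcal N(\rho)=(\mathcal N\circ T_A)(T_{A'A}\rho).$$
So one use multiplies the trace norm of the partial transpose by at most $2^\Theta$, and LOCC does not increase it. The fidelity with a maximally entangled state of rank $M$ is at most this norm divided by $M$, hence at most $2^{n\Theta}/M$ after $n$ uses. Finally, $\|T_A\|_\diamond=|A|$. ∎

**Definition 3.** Let $|A|=|F|=2$, so that $|E|=|B|$. Let $\mathfrak S$ be the set of *swaps* $u^{A\to F}\otimes v^{E\to B}$, with $u,v$ unitary. Let $\mathfrak C$ be the set of *controlled swap-like unitaries*
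$$|0\rangle^F\langle0|^A\otimes v_0^{E\to B}+|1\rangle^F\langle1|^A\otimes v_1^{E\to B},\tag{1}$$
with arbitrary orthonormal bases of $A$ and $F$ and arbitrary unitaries $v_0,v_1$. Define
$$a(U)=\min_{U'\in\mathfrak S}\|U-U'\|,\qquad b(U)=\min_{U'\in\mathfrak C}\|U-U'\|.$$

Since $\mathfrak S\subset\mathfrak C$, we have $b\le a\le2$. The unitaries (1) are the ones shown in [11] to have $Q_H=0$. Our main result is the following.

**Theorem 4.** *There is a constant $c>0$ such that every unitary $U:A\otimes E\to B\otimes F$ with $|F|=2$ satisfies*
$$c\,\Theta(U)\le Q_H(U)\le Q_{EH}(U)\le Q_\leftrightarrow(U)\le\Theta(U).$$
*If $|A|=2$, all four quantities are $\asymp a(U)\,b(U)$. If $|A|\ge3$, they are all $\asymp\log|A|$. No constant depends on $|A|$, $|E|$ or $|B|$.*

**Remark 5.** The model of [10] also admits isometries, and for these the theorem is false. A counterexample is the dilation of the amplitude damping channel from the introduction, with trivial $E$.

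For $|A|=2$, the upper bound comes from a cancellation of the terms of first order in $b$.

**Proposition 6.** *If $|A|=|F|=2$, then $\Theta(U)\le\log(1+88ab)$.*

*Proof.* Take a nearest element (1) of $\mathfrak C$, and write $U=\sum_{f,x}|f\rangle\langle x|\otimes U_{fx}$ in its bases. If $u\otimes v$ is a nearest swap, then $\|v_x-u_{xx}v\|\le2a$. Hence $v_1^\dagger v_0$ is within $4a$ of a scalar, and within $8a$ of each of its eigenvalues. After changing the phase of $|0\rangle^F$, we get $\|v_0-v_1\|\le8a$. Thus
$$\|U_{00}-U_{11}\|\le10a,\qquad \|U_{01}\|,\|U_{10}\|\le b .$$
For $\rho=\sum_{x,y}|x\rangle\langle y|\otimes\rho_{xy}$, compare
$$\mathcal N(T_A\rho)=\sum_{f,x,y}U_{fy}\rho_{xy}U_{fx}^\dagger\quad\text{with}\quad\mathcal N'(\rho)=\sum_{f,x,y}U_{xf}\rho_{xy}U_{yf}^\dagger .$$
The map $\mathcal N'$ is completely positive. With $y=1-x$, the blocks $\rho_{xx}$ and $\rho_{xy}$ contribute to the difference, respectively,
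$$U_{yx}\rho_{xx}U_{yx}^\dagger-U_{xy}\rho_{xx}U_{xy}^\dagger,$$
$$U_{xy}\rho_{xy}(U_{xx}-U_{yy})^\dagger-(U_{xx}-U_{yy})\rho_{xy}U_{yx}^\dagger .$$
Therefore $\|\mathcal N\circ T_A-\mathcal N'\|_\diamond\le4b^2+40ab\le44ab$. Since $\mathcal N\circ T_A$ preserves the trace, $\|\mathcal N'\|_\diamond=\max_\rho\operatorname{Tr}\mathcal N'(\rho)\le1+44ab$. The triangle inequality finishes the proof. ∎

## III. Codes for a Passive Helper

For a channel $\Lambda$ with output $F$, let
$$\tilde I(\Lambda)=\max_{\phi\ \mathrm{pure}}S(R|F)_{(\mathrm{id}_R\otimes\Lambda)\phi}.$$
This is the maximal coherent information of any channel complementary to $\Lambda$. It is continuous in $\Lambda$, and it is an achievable rate for a receiver who holds the complementary output [16], [19], [5].

### A. Two preliminary tools

Part (i) of the first lemma is the log-singularity argument of Siddhu [20]; see also [15], [21]. We include the proof.

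**Lemma 7.** *Let $V:X\to G\otimes F$ be an isometry with $|F|=2$, and let $\Lambda=\operatorname{Tr}_GV(\cdot)V^\dagger$.*

*(i) If $\Lambda$ has Kraus rank at least $3$, then $\tilde I(\Lambda)>0$.*

*(ii) If $|X|\ge4$, then $\tilde I(\Lambda)\ge c_0\log|X|$ for a universal $c_0>0$.*

*(iii) Given a unitary $\mathbb C^3\otimes\mathbb C^2\to\mathbb C^3\otimes F$, fix its qubit input to $|0\rangle$ or to $|1\rangle$. At least one of the two resulting isometries has $\tilde I>0$.*

*Proof.* The Kraus rank is the dimension of the smallest $G'\subset G$ with $\operatorname{ran}V\subset G'\otimes F$. If the range contains $G''\otimes f$ for a two-dimensional $G''$ and a unit vector $f$, then a qubit reaches $G$ without noise, and $\tilde I\ge1$.

(i) A subspace consisting of product vectors has a common tensor factor. If the range is such a subspace, it must therefore be $G'\otimes f$, and we are done. Otherwise choose a unit vector $x$ with $Vx$ entangled, and use the input $(1-t)|x\rangle\langle x|+t\mathbb 1/|X|$. At $t=0$ both outputs have rank two and equal entropy. The entropy of $F$ changes by $O(t)$. On $G'$, two eigenvalues change by $O(t)$ and the others are of exact order $t$. The entropy of $G$ thus grows by order $t\log(1/t)$, which dominates for small $t$.

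(ii) For the maximally mixed input, subadditivity gives
$$S(G)-S(F)\ge\log|X|-2S(F).\tag{2}$$
This settles $|X|\ge5$. If $|X|=4$, either (i) applies or the range is all of $G'\otimes F$. So $\tilde I$ is positive on the compact set of channels from $\mathbb C^4$ to a qubit, and has a positive minimum.

(iii) The two ranges $\mathcal R_0,\mathcal R_1$ are three-dimensional orthogonal complements. By (i), we may assume $\mathcal R_x\subset G_x\otimes F$ with $|G_x|=2$. Take a unit vector $g\perp G_1$. Then $g\otimes F\subset\mathcal R_0$, so $g\in G_0$. The complement of $g\otimes F$ in $\mathcal R_0$ is spanned by a vector $g'\otimes f$ with $g'\in G_0$ orthogonal to $g$. Hence $G_0\otimes f\subset\mathcal R_0$. ∎

Let $q(U)$ be the largest coherent information from $E$ to $B$ obtainable when Alice supplies a fixed pure state. If $q(U)>0$, Helen can deliver her entanglement to Bob herself. This extends the use of a SWAP gate for that purpose in [10, Sec. V].

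**Lemma 8.** *Let $|F|=2$, $|A|\le3$ and $q=q(U)>0$. For all states $\eta_0,\eta_1,\eta_2$ on $E$ and all $m\ge1$,*
$$Q_H(U)\ge\frac{1}{m(1+7/q)}\,\tilde I\Big(\frac13\sum_{j=0}^2\Lambda_{\eta_j}^{\otimes m}\Big).$$

*Proof.* Channels from $A$ to $F$ lie in a real affine space of dimension $3|A|^2\le27$. By Carathéodory's theorem, we may take each $\eta_j$ of rank at most $28$ without changing $\Lambda_{\eta_j}$. With purifications $\kappa_j$, form
$$|\kappa\rangle^{E^mH}=\frac1{\sqrt3}\sum_j|j\rangle|\kappa_j\rangle^{\otimes m},\qquad|H|\le3\cdot28^m\le2^{7m}.$$
If Bob holds $H$, the channel from $A^m$ to $B^mH$ is complementary to $\frac13\sum_j\Lambda_{\eta_j}^{\otimes m}$.

Helen prepares $\kappa^{\otimes n}$. She encodes $H^n$ into the environments of $7mn/q+o(n)$ further uses, in which Alice supplies the fixed state. Bob recovers $H^n$ with error vanishing in diamond norm [5], [12]. Alice and Bob then use a capacity-achieving code for the coherent information of the $n$ blocks. All of Helen's actions amount to preparing one initial state, and counting uses gives the rate. ∎

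### B. A code with three branches

The idea of the code is that each branch of $\kappa$ rotates all of Alice's qubits slightly. Two small rotations nearly commute, but the phase of their commutator adds up over the block. When it reaches $\pi$, their tensor powers act as logical Pauli operators.

Anticommuting displacements play this role in the bosonic scheme of [23], and the code words below are analogues of grid states [7]. For related bosonic limits of permutation-symmetric qubit codes, see [1]. We need a block length inversely proportional to the commutator, uniformly even when the two rotation axes almost coincide.

**Lemma 9.** *There is a universal $\delta>0$ with the following property. Let $A$ be a qubit, let $V,V_0,V_1,V_2:A\to G\otimes F$ be isometries, and let $u_0=\mathbb 1,u_1,u_2$ be unitaries on $A$. Put*
$$\epsilon=\max_j\|u_j-\mathbb 1\|,\qquad\Omega=\|[u_1,u_2]\|,\qquad\Delta_j=\mathbb 1-(Vu_j)^\dagger V_j .$$
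*Suppose that $\epsilon\le\delta$, that $\Omega>0$, and that a unit eigenvector $g$ of $C=u_2^\dagger u_1^\dagger u_2u_1$ satisfies*
$$|\langle g|\Delta_j|g\rangle|+\epsilon\|\Delta_j\|\le\delta\,\Omega\qquad(j=0,1,2).\tag{3}$$
*Then, for some $m\le2\pi/\Omega$, the channels $\Lambda_j=\operatorname{Tr}_GV_j(\cdot)V_j^\dagger$ satisfy $\tilde I\big(\frac13\sum_j\Lambda_j^{\otimes m}\big)\ge\frac12$.*

*Proof.* Since $\det C=1$ and $\|C-\mathbb 1\|=\Omega\le2\epsilon^2$, the eigenvalues of $C$ are $e^{\pm i\omega}$ with $\Omega=2\sin(|\omega|/2)$ and $|\omega|=O(\delta^2)$. Say $Cg=e^{i\omega}g$. Take $m=\lceil\pi/|\omega|\rceil$, so that
$$m\Omega\le m|\omega|\le2\pi,\qquad|e^{im\omega}+1|\le|\omega|.$$
A hat will denote the $m$-th tensor power. Fix an integer $L$. Below, $o(1)$ denotes an error tending to zero as $\delta\to0$ with $L$ fixed, uniformly in all other data.

*Step 1: product vectors.* Call $h$ *admissible* if it arises from $g$ by at most $3L$ applications of $u_1$ and $u_2$. Then $\|h-g\|\le3L\epsilon$, so
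$$|\langle h|C|h\rangle-e^{i\omega}|\le18L^2\epsilon^2|\omega|,\qquad|\langle h|\Delta_j|h\rangle|\le6L\delta\Omega .$$
For numbers in the unit disc, $|z^m-w^m|\le m|z-w|$. Hence $\langle\hat h|\hat C|\hat h\rangle=-1+o(1)$ and $\langle\hat V\hat u_j\hat h|\hat V_j\hat h\rangle=1+o(1)$. As all these vectors have unit length,
$$\hat u_2\hat u_1\hat h=-\hat u_1\hat u_2\hat h+o(1),\qquad\hat V_j\hat h=\hat V\hat u_j\hat h+o(1).\tag{4}$$

*Step 2: code words.* With $\zeta=e^{2\pi i/L}$ and $0\le s,t<L$, set
$$\psi_{st}=L^{-2}\sum_{k,l=0}^{L-1}\zeta^{-ks-lt}\,\hat u_1^{2k}\hat u_2^{\,l}\,\hat g,$$
$$e_{st}=\|(\hat u_1^2-\zeta^s)\psi_{st}\|^2+\|(\hat u_2-\zeta^t)\psi_{st}\|^2 .$$
Parseval's identity gives $\sum_{s,t}\|\psi_{st}\|^2=1$. The sum over $k$ telescopes:
$$(\hat u_1^2-\zeta^s)\psi_{st}=\zeta^sL^{-2}\sum_l\zeta^{-lt}(\hat u_1^{2L}-\mathbb 1)\hat u_2^{\,l}\hat g .$$
By Parseval again, the squared norms of these vectors add up to at most $4/L$. For the second term of $e_{st}$, use (4) to move $\hat u_2$ past $\hat u_1^{2k}$, and telescope over $l$. Altogether, $\sum e_{st}\le8/L+o(1)\le9/L$ for small $\delta$.

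The pairs with $\|\psi_{st}\|^2\ge1/(2L^2)$ carry at least half of the total squared norm. One of them therefore has $e_{st}\le(18/L)\|\psi_{st}\|^2$. For this pair choose $\lambda$ with $\lambda^2=\zeta^s$, put $\mu=\zeta^t$, and define
$$\psi_0=\psi_{st}/\|\psi_{st}\|,\qquad\psi_1=\bar\lambda\,\hat u_1\psi_0 .$$
Both are combinations of admissible vectors $\hat h$ whose coefficients have total modulus at most $\sqrt2L$. So (4) holds for them too.

Write $\approx$ for equality up to $O(L^{-1/2})+o(1)$. We have
$$\hat u_1\psi_0=\lambda\psi_1,\quad\hat u_1\psi_1\approx\lambda\psi_0,\quad\hat u_2\psi_0\approx\mu\psi_0,\quad\hat u_2\psi_1\approx-\mu\psi_1 .$$
The last two relations imply $\langle\psi_0|\psi_1\rangle\approx0$.

*Step 3: coherent information.* Use the input $\phi=(|0\rangle^R\psi_0+|1\rangle^R\psi_1)/\sqrt2$ and the dilation $3^{-1/2}\sum_j|j\rangle^J\hat V_j$. The output is
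$$\approx\hat V\,\frac1{\sqrt3}\big(|0\rangle^J\mathbb 1^R+\lambda|1\rangle^J\sigma_x^R+\mu|2\rangle^J\sigma_z^R\big)\phi,$$
and $\phi^R\approx\mathbb 1/2$. For $\phi^R=\mathbb 1/2$, the displayed state has $S(J)=\log3$ and $S(RJ)=1$. For the true output, purity and data processing give
$$S(R|F^m)=I(R\rangle JG^m)\ge S(J)-S(RJ).$$
The system $RJ$ has dimension six, and $\log3-1>1/2$. Choosing first $L$ large and then $\delta$ small proves the lemma. ∎

It remains to find three environment states whose channels differ, in the sense of (3), only by rotations with $\Omega$ at least of order $ab$. Appendices A and B do this, and so prove the following.

**Proposition 10.** *Let $U_n$ be unitaries with $|A|=|F|=2$, arbitrary environment dimensions, and $0<b(U_n)\to0$. Along a subsequence there are states $\eta_0,\eta_1,\eta_2$ and integers $m$, depending on $n$, such that $m\,a(U_n)b(U_n)$ is bounded and $\tilde I\big(\frac13\sum_j\Lambda_{\eta_j}^{\otimes m}\big)\ge\frac12$.*

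### C. Interactions far from the controlled ones

For $|A|=2$, the next proof contains a stable form of the fact that unitaries of operator Schmidt rank two are controlled unitaries [4].

**Proposition 11.** *Let $U_n$ be unitaries with $|F|=2$. Suppose either that $|A|=2$ and $\inf_nb(U_n)>0$, or that $|A|=3$. Then $\max_\eta\tilde I(\Lambda_\eta)$ is bounded away from zero along a subsequence.*

*Proof.* Along a subsequence, the compact convex sets $\{\Lambda_\eta\}_\eta$ converge in the Hausdorff metric to a compact convex set $\mathcal K$ of channels. Let $\Lambda_*$ lie in its relative interior. By Lemma 7(i) and continuity, it suffices to show that $\Lambda_*$ has Kraus rank at least $3$.

Let $|A|=2$. Write a unitary in blocks $U_{fx}$ with respect to arbitrary bases, and let $\beta=\|U_{10}\|$. The square matrices
$$U_{00}^\dagger U_{00}=\mathbb 1-U_{10}^\dagger U_{10},\qquad U_{00}U_{00}^\dagger=\mathbb 1-U_{01}U_{01}^\dagger$$
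have the same spectrum, so $\|U_{01}\|=\beta$. Delete the off-diagonal blocks and replace the diagonal ones by their polar unitaries. This shows $b\le\beta+1-\sqrt{1-\beta^2}\le2\beta$.

Consequently, for all unit vectors $x,f$, some $\Lambda\in\mathcal K$ has $\langle f|\Lambda(|x\rangle\langle x|)|f\rangle>0$. This expression is affine and nonnegative on $\mathcal K$, so it is positive at $\Lambda_*$. Thus every output of $\Lambda_*$ has full rank. Two Kraus operators $M_1,M_2$ cannot achieve this, because the quadratic form $\det[M_1x,M_2x]$ has a nontrivial zero.

Let $|A|=3$. Kraus rank one is impossible, so suppose that the rank is two. Every element of $\mathcal K$ has its Choi matrix supported within that of $\Lambda_*$. If $\mathcal K$ had a second point, the line through it and $\Lambda_*$ would leave the set of channels at a channel of Kraus rank one. Hence $\mathcal K=\{\Lambda_*\}$, that is, $\Lambda_\eta\to\Lambda_*$ uniformly in $\eta$.

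Now apply the numerical radius inequality
$$\|M\|\le2\max_\eta|\operatorname{Tr}\eta M|\tag{5}$$
to each block with respect to $A$. For every operator $Y$ on $F$, it gives
$$\|U_n^\dagger(\mathbb 1^B\otimes Y)U_n-\Lambda_*^\dagger(Y)\otimes\mathbb 1^E\|\to0 .$$
So $\Lambda_*^\dagger$ is a unital representation of the $2\times2$ matrices on $\mathbb C^3$. This is impossible, since $3$ is odd. ∎

Lemma 8 is of no use when $q(U)=0$, and for two-qubit gates this case needs its own argument. Up to local unitaries and complex conjugation, which affect none of our quantities, every two-qubit gate is
$$U(\alpha_x,\alpha_y,\alpha_z)=\exp\Big(-\frac i2\sum_\mu\alpha_\mu\,\sigma_\mu\otimes\sigma_\mu\Big),\qquad\frac\pi2\ge\alpha_x\ge\alpha_y\ge\alpha_z\ge0,\tag{6}$$
where the first output is $B$ [10, Sec. III]. The code in the next proof is a qubit counterpart of the cat-state scheme of [22].

**Lemma 12.** *No two-qubit unitary has $Q_H(U)=q(U)=0$.*

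*Proof.* Let Alice's input be maximally mixed and Helen's be $|0\rangle$. The Bloch vectors of $B$ and $F$ then have lengths $\sin\alpha_x\sin\alpha_y$ and $\cos\alpha_x\cos\alpha_y$ [10, App. B]. Since (6) commutes with SWAP, exchanging the inputs exchanges the outputs. So $Q_H=q=0$ forces the two lengths to agree, which means $\alpha_x+\alpha_y=\pi/2$. The other two axes give the corresponding equations. Hence all $\alpha_\mu=\pi/4$, and $U\propto(\mathbb 1-i\,\mathrm{SWAP})/\sqrt2$.

For this gate, inputs with Bloch vectors $r$ and $h$ give $\frac12(r+h-r\times h)$ on $B$ and $\frac12(r+h+r\times h)$ on $F$. In particular:

| $(r,h)$ | $B$ | $F$ |
|---|---|---|
| $(e_x,e_y)$ | $\frac12(1,1,-1)$ | $\frac12(1,1,1)$ |
| $(e_y,e_z)$ | $\frac12(-1,1,1)$ | $\frac12(1,1,1)$ |
| $(e_x,e_z)$ | $\frac12(1,1,1)$ | $\frac12(1,-1,1)$ |
| $(e_y,e_y)$ | $(0,1,0)$ | $(0,1,0)$ |

Let Alice use $(|0\rangle^R|e_x\rangle^{\otimes m}+|1\rangle^R|e_y\rangle^{\otimes m})/\sqrt2$, and let Helen use the normalized sum of $|e_y\rangle^{\otimes m}$ and $|e_z\rangle^{\otimes m}$. The output is a superposition of four terms.

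By Uhlmann's theorem, the trace norm of a cross term on $RF^m$ is proportional to the $m$-th power of the fidelity of the two corresponding states of $B$. These states are distinct, so the cross terms vanish as $m\to\infty$. In the remaining uniform mixture, the first two rows have the same state on $F^m$ and different values of $R$. Its conditional entropy $S(R|F^m)$ is therefore at least $1/2$. Conditional entropy is continuous uniformly in the size of the conditioning system [2], so the coherent information is positive for large $m$. This contradicts $Q_H=0$. ∎

### D. Proof of Theorem 4

If $|A|=1$, everything vanishes. By Propositions 2 and 6, it suffices to bound $Q_H$ below by a constant times $\log|A|$ when $|A|\ge3$, and by a constant times $ab$ when $|A|=2$.

*The case $|A|\ge4$.* Apply Lemma 7(ii) with any pure environment state.

*The case $|A|=3$.* Here $|E|$ is even. For $|E|=2$, use Lemma 7(iii) and compactness of the unitary group. For $|E|\ge4$, Lemma 7(ii) gives $q\ge2c_0$. Proposition 11 and Lemma 8, with $m=1$ and three equal states, then exclude a sequence with $Q_H\to0$.

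*The case $|A|=2$.* Suppose there were a sequence with $b(U_n)>0$ and
$$\frac{Q_H(U_n)}{a(U_n)\,b(U_n)}\to0.\tag{7}$$
Note that $b>0$ requires $|E|\ge2$. We pass to subsequences freely.

Suppose first that $b(U_n)\to0$. Let Alice supply a control basis state of the nearest element of $\mathfrak C$. Then $S(F)\le H_2(b^2)$, so (2) gives $q\ge1-o(1)$. Proposition 10 and Lemma 8 contradict (7).

Suppose instead that $\inf b(U_n)>0$. If $|E|\ge4$, we argue as for $|A|=3$. Otherwise $|E|\in\{2,3\}$ is constant and $U_n\to U$, with $b(U)>0$ and, by continuity, $Q_H(U)=0$. Proposition 11 for the constant sequence $U$, together with Lemma 8, forces $q(U)=0$. This contradicts Lemma 7(iii) if $|E|=3$, and Lemma 12 if $|E|=2$. ∎

**Corollary 13.** *If each of the unitaries $U_1,\dots,U_k$ has $|F|=2$, then*
$$Q_H(U_1\otimes\dots\otimes U_k)\le Q_\leftrightarrow(U_1\otimes\dots\otimes U_k)\le c^{-1}\sum_iQ_H(U_i).$$
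*In particular, such unitaries cannot super-activate one another's $Q_H$ or $Q_{EH}$.*

*Proof.* The diamond norm is multiplicative, so $\Theta$ is additive. Apply Proposition 2 to the product and Theorem 4 to each factor. ∎

## IV. Two-Qubit Unitaries

**Theorem 14.** *Uniformly over the gates (6),*
$$Q_H\asymp Q_{EH}\asymp Q_\leftrightarrow\asymp\cos\alpha_y\cos\alpha_z .$$

*Proof.* Put $\beta_\mu=\pi/2-\alpha_\mu$, so that $\beta_x\le\beta_y\le\beta_z$ and $\beta_\mu\asymp\cos\alpha_\mu$. Up to a phase, $U=\mathrm{SWAP}\cdot W$, where
$$W=\prod_\mu(c_\mu+is_\mu\,\sigma_\mu\otimes\sigma_\mu),\qquad c_\mu=\cos\frac{\beta_\mu}2,\quad s_\mu=\sin\frac{\beta_\mu}2 .$$
Dropping all three factors gives $a\le3\beta_z/2$. Keeping only the $z$ factor gives $b\le\beta_y$.

The coefficients of $\mathbb 1$, $\sigma_z\otimes\sigma_z$ and $\sigma_y\otimes\sigma_y$ in $W$ are
$$c_xc_yc_z+is_xs_ys_z,\qquad s_xs_yc_z+ic_xc_ys_z,\qquad s_xc_ys_z+ic_xs_yc_z .$$
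Their moduli are operator Schmidt coefficients of $W$, and are at least $s_z/2$, $s_z/2$ and $s_y/2$. Across $AF:EB$, elements of $\mathfrak S$ have operator Schmidt rank one, and elements of $\mathfrak C$ have rank at most two. The operator norm dominates the normalized Hilbert–Schmidt norm. The Eckart–Young theorem therefore gives $a\ge s_z/2$ and $b\ge s_y/2$. Now apply Theorem 4. ∎

**Example 15.** The partial swap $\mathrm{SWAP}^\gamma$, $0\le\gamma\le1$, has all $\alpha_\mu=\pi\gamma/2$. Hence
$$Q_H(\mathrm{SWAP}^\gamma)\asymp\cos^2(\pi\gamma/2).$$
The right-hand side is the transmissivity of the amplitude damping channel induced by a pure environment state. A product helper achieves nothing for $\gamma\ge1/2$, and the numerical rates in [10] are positive only up to $\gamma\approx0.77$, even with helper–receiver entanglement. In fact $Q_H>0$ for all $\gamma<1$. In particular, the conjecture $Q_H(\sqrt{\mathrm{SWAP}})=0$ is false.

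**Example 16.** The gate $U(\frac\pi2,\frac\pi2-\beta,0)$ approaches DCNOT as $\beta\to0$, and has $Q_H\asymp\beta$. Suppose instead that every environment is in the same pure state, but two-way classical communication is free. The rate is then only $O(\beta^2\log(1/\beta))$.

To see this, take a pure input on $RA$ and measure $F$ in the basis of the nearest element of $\mathfrak C$. This decomposes the state of $RB$ into two pure states. Their smaller squared Schmidt coefficients average to at most $b^2\le\beta^2$, because the off-diagonal blocks of $U$ have norm at most $b$. For small $\beta$, the entanglement of formation is thus at most $H_2(\beta^2)$. It bounds the squashed entanglement [3], whose maximum over inputs bounds the two-way capacity [6].

Entangling the environments therefore gains almost quadratically over feedback. This is the communication analogue of Heisenberg scaling in channel estimation [25].

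## V. Large Environments

Theorem 4 does not extend to arbitrary $|F|$ with a universal constant.

**Theorem 17.** *Let all four systems have dimension $d\ge4$. Let $\Phi$ be the projector onto $d^{-1/2}\sum_k|kk\rangle$, and let $U_d=\mathrm{SWAP}\,(\mathbb 1-2\Phi)$. Then*
$$Q_\leftrightarrow(U_d)\ge\frac{2(d-2)}{d^2},\qquad Q_H(U_d)\le Q_{EH}(U_d)=O(d^{-3/2}\log d).$$

*Proof.* Let Alice and Bob each feed in half of a local pair $(|00\rangle+|11\rangle)/\sqrt2$. The component of the output with $B$ outside $\operatorname{span}\{|0\rangle,|1\rangle\}$ is
$$-\frac1d\sum_{k\ge2}|kk\rangle^{BF}\otimes(|00\rangle+|11\rangle),$$
where the last factor is on the retained halves. Bob detects it with probability $2(d-2)/d^2$, and they then share an ebit.

For the upper bound, fix pure states $\phi^{RA^n}$ and $\kappa^{E^nH}$ with coherent information $I$. Add a second copy of $\kappa$ on $E'^nH'$, and let $W=\mathbb 1-2\Phi^{AE}$ and $W'=\mathbb 1-2\Phi^{AE'}$. Let $\tau$ be the state after applying $W'W$ at every site, and $\tau'$ the state after applying $WW'$. The copy that interacts first receives exactly Bob's output, so
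$$I=I(R\rangle E^nH)_\tau=I(R\rangle E'^nH')_{\tau'} .$$
Weak monotonicity of entropy gives $I(R\rangle E^nH)_\tau+I(R\rangle E'^nH')_\tau\le0$. Hence
$$2I\le I(R\rangle E'^nH')_{\tau'}-I(R\rangle E'^nH')_\tau .\tag{8}$$

We have $\|\Phi^{AE}\Phi^{AE'}\|=1/d$, and $\Phi$ has expectation at most $1/d$ on product states. So at any one site, $[W,W']=4[\Phi^{AE},\Phi^{AE'}]$ maps the initial vector to a vector of norm at most $\epsilon=8d^{-3/2}$.

Following the hybrid argument of [14], reverse the order one site at a time. Each step moves the state by at most $\epsilon$ in trace distance and preserves the marginal outside that site. The changes of $S(E'^nH')$ and $S(RE'^nH')$ are therefore changes in conditional entropies of a single $d$-dimensional system. By [24, Lemma 2], each is at most
$$f(\epsilon)=2\epsilon\log d+(1+\epsilon)H_2\Big(\frac\epsilon{1+\epsilon}\Big).$$
Then (8) gives $I/n\le f(\epsilon)=O(d^{-3/2}\log d)$. ∎

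## VI. Conclusion

When a unitary interaction discards one qubit, a suitable initial environment state secures a fixed fraction of the rate available with feedback, adaptivity and helper–receiver entanglement together. For a qubit input, that rate has order $a(U)b(U)$ in every environment dimension. Several questions remain.

- What is the best constant in Theorem 4? Our compactness arguments give no numerical value.
- Does the theorem hold for each fixed $|F|\ge3$, with a constant depending on $|F|$? By Theorem 17, the loss factor would have to grow at least as $\sqrt{|F|}/\log|F|$.
- Is there a finite-dimensional unitary with $Q_H=0<Q_\leftrightarrow$?

## Appendix A: Proof of Proposition 10 When $b/a\to0$

Passing to a subsequence, either $b/a\to0$, or $b/a$ is bounded below and hence $a\to0$. We treat the first case here and the second in Appendix B. We drop the index $n$. For an operator $K$ on $AE$, write $K_{xy}=\langle x|K|y\rangle$ for its blocks and $K_\eta=\operatorname{Tr}_E[K(\mathbb 1\otimes\eta)]$.

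Let $U_0$, of the form (1), be a nearest element of $\mathfrak C$. Then $U=U_0e^{iK}$ with $K$ Hermitian and $\|K\|=O(b)$. Put $D=v_1^\dagger v_0$. After changing the phase of $|0\rangle^F$, two eigenvalues of $D$ at maximal distance are $e^{\pm i\alpha}$, with $0\le\alpha\le\pi/2$. Let $\xi_\pm$ be corresponding eigenstates, and let $s=\sin\alpha$.

Replacing $D$ by one of its eigenvalues turns $U_0$ into a swap. So $a\le b+2s$, and eventually $s\ge a/4>0$. By maximality of the distance, every eigenvalue of $D$ has imaginary part in $[-s,s]$.

*Step 1: a part of $K$ that local rotations cannot remove.* Define
$$z(\eta)=\operatorname{Tr}\eta D,\qquad k(\eta)=\operatorname{Tr}\eta K_{01},\qquad\ell(\eta)=k(\eta)-p_0-p_1\overline{z(\eta)},$$
with $p_0,p_1\in\mathbb C$ chosen so that $\ell(\xi_\pm)=0$. Then $|p_1|\le\|K\|/s$, and both $p_0$ and $p_1$ are $O(b/a)$. Moreover,
$$\|p_0+p_1D^\dagger\|\le|k(\xi_+)|+2s|p_1|=O(b).$$
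We claim that eventually some state $\nu$ satisfies
$$|\ell(\nu)|\ge b/3.\tag{9}$$

Let $M_j=p_j|0\rangle\langle1|+\bar p_j|1\rangle\langle0|$, and let $K^{\rm d}$ be the block-diagonal part of $K$. Then
$$U_1=e^{iM_1}U_0\,e^{iK^{\rm d}}e^{iM_0}\in\mathfrak C .$$
The operator $\tilde M_1=U_0^\dagger M_1U_0$ is off-diagonal with upper block $p_1D^\dagger$, so $\|\tilde M_1+M_0\|=O(b)$. All pairwise commutators of $\tilde M_1$, $K^{\rm d}$ and $M_0$ are $O(b^2/a)=o(b)$, where we use $[\tilde M_1,M_0]=[\tilde M_1+M_0,M_0]$.

For Hermitian $X,Y$ one has $\|e^{iX}e^{iY}-e^{i(X+Y)}\|\le\frac12\|[X,Y]\|$ and $\|e^{iX}-e^{iY}\|\le\|X-Y\|$. Hence
$$b\le\|U-U_1\|\le\|K-\tilde M_1-K^{\rm d}-M_0\|+o(b)=\|K_{01}-p_0-p_1D^\dagger\|+o(b).$$
Now (5) gives (9).

*Step 2: three states with equal dephasing.* Consider mixtures of $\xi_+$, $\xi_-$ and $\nu$ in which $\nu$ has weight $t\in[0,\frac14]$. They satisfy
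$$\ell=t\,\ell(\nu),\qquad\operatorname{Re}z=x(t):=(1-t)\cos\alpha+t\operatorname{Re}z(\nu).$$
For each such $t$, the imaginary part of $z$ can be given any value in $[-s/2,s/2]$.

Let $t_0\in\{0,\frac14\}$ maximize $|x(t)|$, and put $x_0=x(t_0)$. The slope of $x$ obeys
$$|x'|\le32s^2|x_0|.$$
For $s\ge\frac12$, this follows from $|x'|\le8|x_0|$. For $s<\frac12$, all eigenvalues of $D$ lie on the short arc between $e^{\pm i\alpha}$, so $|x'|\le1-\cos\alpha\le s^2$ and $|x_0|\ge\frac12$.

Fix a small constant $\varepsilon>0$, and take $t_1\in[0,\frac14]$ at distance $\varepsilon^2$ from $t_0$. Then $x(t_1)=(1-\gamma)x_0$ with $0\le\gamma\le32\varepsilon^2s^2$; if $x_0=0$, take $\gamma=0$. Set
$$\theta_0=\varepsilon s,\qquad\theta_1=-\varepsilon s,\qquad\theta_2=\arccos\big((1-\gamma)\cos\theta_0\big),\qquad r=\frac{x_0}{\cos\theta_0}.$$
All three angles are $O(\varepsilon s)$. The numbers $re^{i\theta_j}$ have real parts $x(t_0),x(t_0),x(t_1)$. For small $\varepsilon$, their imaginary parts lie in $[-s/2,s/2]$. So there are states $\eta_j$ such that, with $\ell_j=\ell(\eta_j)$,
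$$z(\eta_j)=re^{i\theta_j},\qquad\ell_1=\ell_0,\qquad|\ell_2-\ell_0|\ge\varepsilon^2b/3.\tag{10}$$

*Step 3: the dilations.* Purify $\eta_j$ to $\kappa_j\in EH$, and let $G=BH$. The three isometries $U_0(\,\cdot\otimes\kappa_j)\,e^{-i\theta_j\sigma_z/2}$ dilate the same channel to $F$, which multiplies off-diagonal entries by $r$. Hence there are unitaries $Y_j$ on $G$ and an isometry $V'$ with
$$Y_jU_0(\,\cdot\otimes\kappa_j)=V'e^{i\theta_j\sigma_z/2}.$$
Put $V_j=Y_jU(\,\cdot\otimes\kappa_j)$, a dilation of $\Lambda_{\eta_j}$, and put $w_j=e^{i\theta_j\sigma_z/2}e^{iK_{\eta_j}}$. Then
$$(V'w_j)^\dagger V_j=e^{-iK_{\eta_j}}\,(e^{iK})_{\eta_j}=\mathbb 1+O(b^2).$$
In Lemma 9, take $V=V'w_0$ and $u_j=w_0^\dagger w_j$. Then $\|\Delta_j\|=O(b^2)$. Also $\|u_j-\mathbb 1\|=O(\varepsilon)+O(b)$, which is eventually below $\delta$ if $\varepsilon$ was fixed small enough.

*Step 4: the commutator.* Let $\varphi_j=\theta_j-\theta_0$ and $k_j=k(\eta_j)$. Conjugation by $e^{iK_{\eta_0}}$ turns $u_j$ into
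$$e^{i\varphi_j\sigma_z/2}\big(\mathbb 1+i(K_{\eta_j}-K_{\eta_0})\big)+O(b^2).$$
Its upper right entry is $ie^{i\varphi_j/2}(k_j-k_0)+O(b^2)$, and its diagonal entries differ by $2i\sin(\varphi_j/2)+O(b)$. The upper right entry of the commutator therefore has modulus
$$\big|(k_2-k_0)(1-e^{-i\varphi_1})-(k_1-k_0)(1-e^{-i\varphi_2})\big|+O(b^2).$$
Substitute $k_j-k_0=\ell_j-\ell_0+p_1re^{-i\theta_0}(e^{-i\varphi_j}-1)$. The terms containing $p_1$ cancel, and (10) gives
$$\Omega\ge\tfrac23\,\varepsilon^2b\sin(\varepsilon s)-O(b^2).$$
Since $s\ge a/4$ and $b=o(a)$, eventually $\Omega$ is at least a constant times $ab$, and $\|\Delta_j\|=o(\Omega)$. So (3) holds, and Lemma 9 applies with $m=O(1/(ab))$. ∎

## Appendix B: Proof of Proposition 10 When $b/a$ Is Bounded Below

Assume $a\to0$ and $b\ge c'a$ with $c'>0$. Implied constants may now depend on $c'$.

*Step 1: a triangle of mean fields.* Use a nearest swap to identify $F$ with $A$ and $B$ with $E$. Then $U=e^{iaK}$ with $\|K\|\le2$. Expand
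$$K=\mathbb 1\otimes K^0+\sum_{\mu}\sigma_\mu\otimes K^\mu,$$
and call $(\operatorname{Tr}\eta K^\mu)_{\mu=x,y,z}\in\mathbb R^3$ the *field* of $\eta$.

Suppose that all fields lie within distance $t$ of a line. Rotate the qubit basis so that the line is parallel to the $z$-axis. Then $K^x$ and $K^y$ are within $t$ of scalars $h_x$ and $h_y$. So $U$ is within $2at+O(a^2)$ of
$$e^{ia(h_x\sigma_x+h_y\sigma_y)}\,e^{ia(\mathbb 1\otimes K^0+\sigma_z\otimes K^z)}\in\mathfrak C .$$
Eventually this forces $t>c'/3$. Take two fields at maximal distance, and a third farthest from their line. They span a triangle of area at least $c'^2/18$.

Choose the qubit basis so that this triangle is parallel to the $xy$-plane. Apply $e^{-iaK_{00}}$ to $B$, which changes no $\Lambda_\eta$, and subtract $\mathbb 1\otimes K_{00}$ from $K$, which changes no field. We then have
$$U=\mathbb 1+iaK+O(a^2),\qquad K_{00}=0,\qquad K_{10}=K^x+iK^y .$$

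*Step 2: three states with equal noise on $|0\rangle$.* On the mixtures $\eta$ of the three chosen states, define
$$\zeta=\operatorname{Tr}\eta K_{10},\qquad\Gamma=\operatorname{Tr}\eta K_{10}^\dagger K_{10}-|\zeta|^2 .$$
Pass to a subsequence along which both traces converge, as affine functions of the mixing weights. In the limit, $\zeta$ parametrizes a nondegenerate triangle in $\mathbb C$, and $\Gamma$ is an affine function minus $|\zeta|^2$. Its level curves are concentric circles, and one of them has an arc inside the triangle.

Fix the mixing weights of three distinct points of this arc. They define states $\eta_0,\eta_1,\eta_2$ with $\Gamma_j-\Gamma_0\to0$. The fields of these states span a horizontal triangle whose area is bounded away from zero.

*Step 3: the dilations.* Purify $\eta_j$ to $\kappa_j\in EH$, and write $K_{10}\kappa_j=\zeta_j\kappa_j+\sqrt{\Gamma_j}\,\kappa_j^\perp$ with a unit vector $\kappa_j^\perp\perp\kappa_j$. Choose unitaries $Y_j$ on $G=BH$ taking $\kappa_j,\kappa_j^\perp$ to fixed orthonormal vectors $e,e'$. The dilations $V_j=Y_jU(\,\cdot\otimes\kappa_j)$ satisfy
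$$V_j|0\rangle=|0\rangle e+ia|1\rangle\big(\zeta_je+\sqrt{\Gamma_j}\,e'\big)+O(a^2).\tag{11}$$
The component of $V_j$ along $e$ is $\mathbb 1+iaK_{\eta_j}+O(a^2)$, and its component orthogonal to $e$ is $O(a)$. Hence
$$V_0^\dagger V_j=\mathbb 1+ia(K_{\eta_j}-K_{\eta_0})+O(a^2).$$
Take $V=V_0$, and define $u_j$ and $\Delta_j$ by the polar decomposition $V_0^\dagger V_j=u_j(\mathbb 1-\Delta_j)$. Then $u_0=\mathbb 1$, $\|\Delta_j\|=O(a^2)$, and
$$u_j=\mathbb 1+ia(K_{\eta_j}-K_{\eta_0})+O(a^2).$$
Because the triangle of fields is horizontal, $C=\mathbb 1+ia^2\chi\,\sigma_z+O(a^3)$, where $|\chi|$ is four times its area. Thus $\Omega$ has exact order $a^2$, and $C$ has a unit eigenvector $g=|0\rangle+O(a)$.

Finally,
$$0\le\Delta_j\le\mathbb 1-(\mathbb 1-\Delta_j)^2=V_j^\dagger(\mathbb 1-V_0V_0^\dagger)V_j .$$
So $\langle0|\Delta_j|0\rangle$ is at most the squared distance of $V_j|0\rangle$ from the range of $V_0$. By (11) and $V_0|1\rangle=|1\rangle e+O(a)$,
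$$V_j|0\rangle-V_0\big(|0\rangle+ia(\zeta_j-\zeta_0)|1\rangle\big)=ia\big(\sqrt{\Gamma_j}-\sqrt{\Gamma_0}\big)|1\rangle e'+O(a^2)=o(a).$$
The left-hand side of (3) is therefore $o(a^2)+O(a^3)=o(\Omega)$. Lemma 9 applies with $m=O(a^{-2})$, and $mab\le ma^2$ is bounded. ∎
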